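# A Short Proof of Primal Convergence for the Proximal-Perturbed Lagrangian Method with Non-Convex Non-Smooth Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PLADA, a primal-dual algorithm of Kim, Moon, Brinton and Hashemi for classification under non-convex non-smooth fairness constraints. Its main convergence theorem bounds the average squared stationarity residual by $\mathcal O(\log T/T)$. We give a short proof that follows a fixed quadratic penalty function and removes the multipliers by one summation by parts. The proof needs no descent estimate for a Lagrangian and no bound on the multipliers, and it permits larger step sizes. A one-dimensional example shows that the rate is exact for this residual. The same example shows that the feasibility theorem accompanying the original result is false as stated, and we prove a corrected version.

## 1 Introduction

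Classifiers used in lending, hiring and criminal justice are often required to treat demographic groups alike. Criteria such as demographic parity (Dwork et al., 2012) and equalized odds (Hardt et al., 2016) express this requirement as constraints on the training problem. The constraints involve indicator functions, and they typically remain non-convex and non-smooth after the indicators are replaced by continuous surrogates.

Kim et al. (2024a) proposed the algorithm PLADA for such problems. It keeps its penalty parameter fixed and updates five blocks of variables, including two multipliers. Their main theorem (Theorem 1, primal convergence) states that the squared stationarity residuals average to zero, at the rate $\mathcal O(\log T/T)$. This paper shows that the theorem depends on just one feature of the auxiliary multiplier: its $k$-th step has length $\mathcal O(1/k)$.

### 1.1 Related Work

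The closest work is the original proof in Kim et al. (2024a, Appendices B and C), which builds on the Lagrangian framework of Kim (2023). It uses three lemmas. The first collects relations among the dual iterates. The second proves approximate decrease of a five-block Lagrangian by estimating its primal and dual changes separately. The third bounds the residual. The proof then needs a lower bound on the Lagrangian, which it takes from boundedness of the iterates, although bounded multipliers are not a hypothesis of the theorem. Kim et al. (2024b) follow the same plan for a related method with smooth constraints. We know of no shorter proof of the theorem.

Our tools are classical. We retain two standard ingredients of the original proof: comparing a proximal subproblem at the old and new points, and reading a residual from its optimality condition (see also Attouch et al., 2013). Damped dual steps are used to control multipliers by Sahin et al. (2019). Charging the drift of an objective to its variation is familiar from time-varying optimization (Besbes et al., 2015; Iwakiri et al., 2024), and our summation by parts is an instance of that idea.

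For non-convex learning problems, dual methods are known to give feasibility guarantees for randomized classifiers that need not hold for individual iterates (Agarwal et al., 2018; Cotter et al., 2019; Elenter et al., 2024). Our corrected feasibility theorem is of this kind and uses the averaging argument of Nedić & Ozdaglar (2009).

### 1.2 Our Contributions

- We prove the primal convergence theorem, with its rate, by one direct argument. Our potential function contains no multipliers, so its lower bound is immediate. The estimate of the Lagrangian's dual change disappears, together with the identities that support it.

- The hypotheses are weaker than the original ones. No KKT point is needed, and $3\rho$ becomes $2\rho$ in both step-size conditions. The argument also closes the gap concerning bounded multipliers.

- Separately, we show that the logarithm in the rate is necessary, give a counterexample to Theorem 2 of Kim et al. (2024a), and prove a replacement.

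## 2 Preliminaries

Let $f_\theta$ be a classifier with differentiable empirical loss $F$. Fair training with surrogate constraints takes the form

$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G(\theta)\le 0,\tag{1}$$

where $\Theta\subseteq\mathbb R^d$ is nonempty, closed and convex, and $G:\mathbb R^d\to\mathbb R^m$. For demographic parity, $G(\theta)$ is the absolute difference between two groups' mean surrogate predictions, minus a tolerance. Neither $F$ nor $G$ is assumed convex.

A point $\theta\in\Theta$ is a *KKT point* of (1) if, for some $\lambda\ge0$,

$$0\in\nabla F(\theta)+\partial G(\theta)^\top\lambda+\mathcal N_\Theta(\theta),\qquad G(\theta)\le0,\qquad\langle\lambda,G(\theta)\rangle=0.$$

Here $\partial G$ is the generalized Jacobian and $\mathcal N_\Theta$ is the normal cone (Appendix A). For any sequence we write $\Delta a_k:=a_{k+1}-a_k$.

## 3 Proximal-Perturbed Lagrangian Framework

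This section recalls the construction of Kim et al. (2024a).

### 3.1 The Lagrangian

Introduce a slack $u\in U:=[0,u_{\max}]^m$, a perturbation $z\in\mathbb R^m$ and multipliers $\lambda,\mu\in\mathbb R^m$. The original choice of $u_{\max}$ is a bound for $\|G\|$ on $\Theta$, but any finite $u_{\max}\geq 0$ will do here. For $\mathbf w=(\theta,u,z,\lambda,\mu)$, set

$$\mathcal L_{\alpha\beta}(\mathbf w)=F(\theta)+\langle\lambda,G(\theta)+u-z\rangle+\langle\mu,z\rangle+\frac\alpha2\|z\|^2-\frac\beta2\|\lambda-\mu\|^2.$$

We use this function only to define stationarity. Its subdifferential in the primal variables $\mathbf p=(\theta,u,z)$, including the set constraints, is

$$\partial_{\mathbf p}\mathcal L_{\alpha\beta}(\mathbf w)=\big(\nabla F(\theta)+\partial G(\theta)^\top\lambda+\mathcal N_\Theta(\theta)\big)\times\big(\lambda+\mathcal N_U(u)\big)\times\{\alpha z-\lambda+\mu\}.\tag{2}$$

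### 3.2 Description of Algorithm

---

**Algorithm 1:** PLADA (Kim et al., 2024a)

**Input:** $\alpha>1$, $\beta\in(0,1)$, $\rho=\frac{\alpha}{1+\alpha\beta}$, step sizes $\eta,\tau>0$, a cap $\bar\gamma\in(0,1]$, $\delta_k=\frac{\kappa}{k+1}$ with $\kappa>0$, and a starting point $\mathbf w_0$.

For $k=0,1,\dots$:

1. $\theta_{k+1}\in\operatorname{argmin}_{\theta\in\Theta}\big\{\langle\nabla F(\theta_k),\theta\rangle+\langle\lambda_k,G(\theta)\rangle+\frac1{2\eta}\|\theta-\theta_k\|^2\big\}$
2. $u_{k+1}=\operatorname{argmin}_{u\in U}\big\{\langle\lambda_k,u\rangle+\frac1{2\tau}\|u-u_k\|^2\big\}=\Pi_U[u_k-\tau\lambda_k]$
3. $\mu_{k+1}=\mu_k+\frac{\gamma_k}{\rho}(\lambda_k-\mu_k)$, where $\gamma_k=\min\big\{\bar\gamma,\frac{\rho\delta_k}{\|\lambda_k-\mu_k\|^2+1}\big\}$
4. $\lambda_{k+1}=\mu_{k+1}+\rho\,(G(\theta_{k+1})+u_{k+1})$
5. $z_{k+1}=(\lambda_{k+1}-\mu_{k+1})/\alpha$

---

Ties in line 1 may be broken arbitrarily. The *stationarity residual* is $\mathcal G_{\mathbf p}^{k+1}:=(\mathcal G_\theta^{k+1},\mathcal G_u^{k+1},0)$, where

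$$\mathcal G_\theta^{k+1}:=\nabla F(\theta_{k+1})-\nabla F(\theta_k)+J_k^\top\Delta\lambda_k-\frac{\Delta\theta_k}{\eta},\qquad\mathcal G_u^{k+1}:=\Delta\lambda_k-\frac{\Delta u_k}{\tau},\tag{3}$$

and $J_k\in\partial G(\theta_{k+1})$ is a matrix for which the optimality condition of line 1 holds. The $\theta$-component is that of Kim et al. (2024a, Eq. (28)). The $u$-component dominates theirs in norm (Remark 2).

## 4 Convergence Guarantees

We number the assumptions as in the original paper.

**Assumption 1.** Problem (1) has a KKT point.

**Assumption 2.** $\nabla F$ is $L_F$-Lipschitz on $\Theta$.

**Assumption 3.** $G$ is locally Lipschitz, and $\|J\|\le M_G$ whenever $\theta\in\Theta$ and $J\in\partial G(\theta)$. In particular, $G$ is $M_G$-Lipschitz on $\Theta$.

**Assumption 4.** $\Theta$ is compact.

**Assumption 5.** The sequence $\{\lambda_k\}$ is bounded.

Remark 3 covers the alternative reading of Assumption 3 with limiting subgradients. The original theorem is stated under Assumptions 1–4, with $\eta<1/(L_F+3\rho M_G^2)$ and $\tau<1/(3\rho)$.

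### 4.1 Main Results

**Theorem 1** (Primal convergence). *Let Assumptions 2–4 hold, and run Algorithm 1 with*

$$0<\eta<\frac1{L_F+2\rho M_G^2},\qquad0<\tau<\frac1{2\rho}.$$

*Then $\mathcal G_{\mathbf p}^{k+1}\in\partial_{\mathbf p}\mathcal L_{\alpha\beta}(\mathbf w_{k+1})$ for every $k\ge0$, and there is a constant $C$ such that, for all $T\ge1$,*

$$\frac1T\sum_{k=0}^{T-1}\Big(\|\mathcal G_{\mathbf p}^{k+1}\|^2+\|\Delta\theta_k\|^2+\|\Delta u_k\|^2\Big)\le\frac{C(1+\log T)}{T}.\tag{4}$$

*In particular, $\frac1T\sum_{k=0}^{T-1}\|\mathcal G_{\mathbf p}^{k+1}\|^2\to0$.*

The complete proof is in Appendix B.1. Its idea is as follows. Write $r_k=G(\theta_k)+u_k$. Each iteration decreases the quadratic penalty $F(\theta_k)+\frac\rho2\|r_k\|^2$, up to an error $-\langle\mu_k,\Delta r_k\rangle$. We add these errors before estimating them. Summation by parts transfers the difference from the bounded sequence $r_k$ to the slowly moving sequence $\mu_k$, so the total is $\mathcal O(\log T)$.

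**Remark 1.** Line 3 enters the proof only through $\|\Delta\mu_k\|\le\delta_k$. The same proof therefore shows that the left side of (4) tends to zero for *any* sequence $\{\mu_k\}$ with $\Delta\mu_k\to0$, bounded or not.

We next consider feasibility, which plays no part in Theorem 1. Theorem 2 of Kim et al. (2024a) asserts that, under Assumptions 1–5, $\lambda_k-\mu_k\to0$ and limit points of $\{\theta_k\}$ are feasible. Its proof uses convergence of $(\theta_k,u_k)$, which does not follow from (4). Section 5 shows that both conclusions can fail. The following version holds.

**Theorem 2** (Fairness on average). *Let Assumptions 2–5 hold, and put $\Gamma_T=\sum_{k=1}^{T-1}\gamma_k$. There is a constant $C'$ such that, for all $T\ge2$ and $1\le i\le m$,*

$$\frac1{\Gamma_T}\sum_{k=1}^{T-1}\gamma_kG_i(\theta_k)\le\frac{C'}{\log T}.$$

*If, in addition, $G(\theta_k)+u_k$ converges, then $\lambda_k-\mu_k\to0$ and every limit point of $\{\theta_k\}$ is feasible.*

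Thus a classifier drawn from the iterates with probabilities $\gamma_k/\Gamma_T$ meets the surrogate constraints in expectation, up to a vanishing error. The second assertion follows the original argument, with its missing hypothesis made explicit.

## 5 A Worked Example

Consider the problem with

$$\Theta=[-1,1],\qquad F(\theta)=-100\,\theta,\qquad G(\theta)=1+\theta-\theta^2.\tag{5}$$

We may take $L_F=1$, $M_G=3$ and $u_{\max}=5/4$. Choose $\alpha=2$ and $\beta=\frac12$, so that $\rho=1$. Let $\eta=\frac1{30}$, $\tau=\frac14$, $\bar\gamma=1$ and $\kappa=2$. These values satisfy the original step-size conditions. Start at $\mathbf w_0=(1,0,\frac12,101,100)$.

**Proposition 3** (Sharpness and failure of feasibility). *Every run of Algorithm 1 with these data satisfies Assumptions 1–5 and has the following properties.*

*(a) $|\lambda_k-\mu_k|=1$ for all $k$.*

*(b) The limit points of $\{\theta_k\}$ are $1$ and $-1$. The first is infeasible, and neither is a KKT point.*

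*(c) $\frac1T\sum_{k=0}^{T-1}|\mathcal G_\theta^{k+1}|^2=\Omega(\log T/T)$.*

The iterates jump between the two endpoints at increasingly long intervals while the multipliers oscillate (Appendix C). Part (c) concerns the residual (3), and makes no claim about the subgradient of least norm.

## 6 Conclusions

PLADA's primal convergence follows from viewing it as a quadratic penalty method with a slowly varying perturbation. A proximal descent inequality and a summation by parts give the full $\mathcal O(\log T/T)$ bound. Feasibility is a separate matter: bounded multipliers ensure it for a weighted mixture of the iterates, but not for their limit points.

## A Notation and Basic Definitions

Vectors carry the Euclidean norm and matrices the operator norm. For a closed convex set $S$, $\Pi_S$ is the projection and $\mathcal N_S(s)=\{v:\langle v,s'-s\rangle\le0\text{ for all }s'\in S\}$. The projection is nonexpansive, and for $s\in S$ we have $s=\Pi_S[y]$ exactly when $y-s\in\mathcal N_S(s)$. Clarke's generalized Jacobian $\partial G(\theta)$ is the convex hull of all limits of Jacobians at points of differentiability tending to $\theta$.

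The proof of Theorem 1 uses two textbook facts.

**Descent lemma** (Beck, 2017, Lemma 5.7). Under Assumption 2, for $\theta,\theta'\in\Theta$,

$$F(\theta')\le F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac{L_F}2\|\theta'-\theta\|^2.$$

**Fermat's rule** (Clarke, 1983, Sections 2.3, 2.4 and 2.6). If $q$ is continuously differentiable, $G$ is locally Lipschitz, and $\theta$ minimizes $q+\langle\lambda,G\rangle$ over $\Theta$, then $-\nabla q(\theta)-J^\top\lambda\in\mathcal N_\Theta(\theta)$ for some $J\in\partial G(\theta)$.

## B Proofs of Main Results in Section 4

Put $x_k=(\theta_k,u_k)$, $r_k=G(\theta_k)+u_k$ and $R=\max_{\Theta\times U}\|G(\theta)+u\|<\infty$. For $k\ge1$ we have $x_k\in\Theta\times U$ and

$$\lambda_k=\mu_k+\rho r_k,\qquad\|\Delta\mu_k\|\le\delta_k,\qquad\|\Delta r_k\|\le M_G\|\Delta\theta_k\|+\|\Delta u_k\|.\tag{6}$$

These follow, in order, from line 4, from line 3 with $t\le t^2+1$, and from Assumption 3.

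### B.1 Proof of Theorem 1

*Proof.* **Step 1: reduction to step lengths.** The optimality conditions of lines 1 and 2 are

$$-\nabla F(\theta_k)-J_k^\top\lambda_k-\frac{\Delta\theta_k}\eta\in\mathcal N_\Theta(\theta_{k+1}),\qquad-\lambda_k-\frac{\Delta u_k}\tau\in\mathcal N_U(u_{k+1}).$$

Inserting these normal vectors, the matrix $J_k$ and line 5 into (2) gives $\mathcal G_{\mathbf p}^{k+1}\in\partial_{\mathbf p}\mathcal L_{\alpha\beta}(\mathbf w_{k+1})$.

For $k\ge1$, (6) gives $\|\Delta\lambda_k\|\le\delta_k+\rho(M_G+1)\|\Delta x_k\|$. Hence (3) gives $\|\mathcal G_{\mathbf p}^{k+1}\|\le K(\|\Delta x_k\|+\delta_k)$, with $K$ depending only on $L_F,M_G,\rho,\eta,\tau$. Since $\sum_k\delta_k^2<\infty$ and the term $k=0$ in (4) is a constant, it suffices to prove $\sum_{k=1}^{T-1}\|\Delta x_k\|^2=\mathcal O(1+\log T)$.

**Step 2: one iteration.** Let $k\ge1$ and $P_k=F(\theta_k)+\frac\rho2\|r_k\|^2$. The objectives in lines 1 and 2 are no larger at $\theta_{k+1},u_{k+1}$ than at $\theta_k,u_k$. Adding these two inequalities and applying the descent lemma gives

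$$\begin{aligned}\Big(\frac1{2\eta}-\frac{L_F}2\Big)\|\Delta\theta_k\|^2+\frac1{2\tau}\|\Delta u_k\|^2&\le F(\theta_k)-F(\theta_{k+1})-\langle\mu_k+\rho r_k,\Delta r_k\rangle\\&=P_k-P_{k+1}-\langle\mu_k,\Delta r_k\rangle+\frac\rho2\|\Delta r_k\|^2,\end{aligned}$$

where the equality comes from expanding $\|r_k+\Delta r_k\|^2$. By (6), the last term is at most $\rho M_G^2\|\Delta\theta_k\|^2+\rho\|\Delta u_k\|^2$. Therefore

$$c\,\|\Delta x_k\|^2\le P_k-P_{k+1}-\langle\mu_k,\Delta r_k\rangle,\qquad c:=\tfrac12\min\Big\{\tfrac1\eta-L_F-2\rho M_G^2,\ \tfrac1\tau-2\rho\Big\}>0.\tag{7}$$

**Step 3: summation by parts.** Since $\|r_k\|\le R$ and $\sum_{k=1}^{T-1}\|\Delta\mu_k\|\le\kappa\log T$,

$$-\sum_{k=1}^{T-1}\langle\mu_k,\Delta r_k\rangle=\langle\mu_1,r_1-r_T\rangle+\sum_{k=1}^{T-1}\langle\Delta\mu_k,r_{k+1}-r_T\rangle\le2R\big(\|\mu_1\|+\kappa\log T\big).$$

Summing (7) and using $P_T\ge\min_\Theta F$ now yields

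$$c\sum_{k=1}^{T-1}\|\Delta x_k\|^2\le P_1-\min_\Theta F+2R\big(\|\mu_1\|+\kappa\log T\big).\qquad\square$$

The next two remarks translate the theorem into other conventions for the residual.

**Remark 2** (Projected gradient). Kim et al. (2024a) measure stationarity in $u$ by $u_{k+1}-\Pi_U[u_{k+1}-\lambda_{k+1}]$. Since $\mathcal G_u^{k+1}-\lambda_{k+1}\in\mathcal N_U(u_{k+1})$, we have $u_{k+1}=\Pi_U[u_{k+1}-\lambda_{k+1}+\mathcal G_u^{k+1}]$. By nonexpansiveness, their measure has norm at most $\|\mathcal G_u^{k+1}\|$, so (4) holds for it too.

**Remark 3** (Limiting subgradients). Suppose only that $G$ is $M_G$-Lipschitz on $\Theta$. Let $\varphi_\lambda$ equal $\langle\lambda,G\rangle$ on $\Theta$ and $+\infty$ elsewhere, and let $\partial_L$ be the limiting subdifferential. Line 1 gives $-\nabla F(\theta_k)-\Delta\theta_k/\eta\in\partial_L\varphi_{\lambda_k}(\theta_{k+1})$.

For lower semicontinuous $\varphi$ and $\ell$-Lipschitz $h$, every element of $\partial_L(\varphi+h)(\theta)$ lies within distance $\ell$ of an element of $\partial_L\varphi(\theta)$ (Rockafellar & Wets, 1998, 9.13 and 10.10). Apply this with $\varphi=\varphi_{\lambda_{k+1}}$ and with $h$ an $M_G\|\Delta\lambda_k\|$-Lipschitz extension of $-\langle\Delta\lambda_k,G\rangle$ from $\Theta$. We obtain an element of $\nabla F(\theta_{k+1})+\partial_L\varphi_{\lambda_{k+1}}(\theta_{k+1})$ of the form (3), with $J_k^\top\Delta\lambda_k$ replaced by a vector of norm at most $M_G\|\Delta\lambda_k\|$. All estimates in the proof are unchanged.

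### B.2 Proof of Theorem 2

*Proof.* By (6) and Assumption 5, $\{\mu_k\}$ is bounded. For $k\ge1$, line 3 gives

$$\Delta\mu_k=\gamma_kr_k,\qquad\gamma_k\ge\frac1{k+1}\min\Big\{\bar\gamma,\frac{\rho\kappa}{\rho^2R^2+1}\Big\}.$$

Hence $\Gamma_T=\Omega(\log T)$ and

$$\frac1{\Gamma_T}\sum_{k=1}^{T-1}\gamma_kr_k=\frac{\mu_T-\mu_1}{\Gamma_T}=\mathcal O\Big(\frac1{\log T}\Big).\tag{8}$$

The first assertion follows because $G(\theta_k)\le r_k$ componentwise.

If $r_k\to\bar r$, then the averages in (8) also tend to $\bar r$, since $\Gamma_T\to\infty$. Thus $\bar r=0$ and $\lambda_k-\mu_k=\rho r_k\to0$. Passing to a subsequential limit in $G(\theta_k)\le r_k$ proves feasibility. $\square$

## C Proof of Proposition 3

*Proof.* Assumptions 2–4 are immediate from (5). The point $\theta^*=(1-\sqrt5)/2$ satisfies $G(\theta^*)=0$ and $G'(\theta^*)=\sqrt5$. It is therefore a KKT point with multiplier $100/\sqrt5$, which gives Assumption 1.

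Put $s_k=\theta_k(\mu_k-100)$. We show by induction that

$$\theta_k\in\{-1,1\},\qquad u_k=0,\qquad\lambda_k=\mu_k+\theta_k,\qquad-31\le s_k\le30.\tag{9}$$

This holds at $k=0$. Suppose it holds at $k$. Then $68\le\lambda_k\le132$, so $u_{k+1}=0$. Also $\gamma_k=\frac1{k+1}$, so $\mu_{k+1}=\mu_k+\frac{\theta_k}{k+1}$.

The objective in line 1 is a quadratic with leading coefficient $15-\lambda_k<0$, so all its minimizers are endpoints. Since $G(\pm1)=\pm1$, line 4 gives $\lambda_{k+1}=\mu_{k+1}+\theta_{k+1}$. The objective equals $s_k+1$ at $\theta_k$ and $59-s_k$ at $-\theta_k$. There are two cases.

- If $\theta_{k+1}=\theta_k$, then $s_k\le29$ and $s_{k+1}=s_k+\frac1{k+1}\in[-31,30]$.
- If $\theta_{k+1}=-\theta_k$ (a *switch*), then $s_k\ge29$ and $s_{k+1}=-s_k-\frac1{k+1}\in[-31,-29]$.

This proves (9), and with it Assumption 5 and part (a).

If none of the steps $a,\dots,b-1$ is a switch, then

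$$61\ge s_b-s_a=\sum_{k=a}^{b-1}\frac1{k+1}\ge\log\frac{b+1}{a+1}.$$

Fix an integer $N>e^{61}$. For each $j\ge0$, the block $N^j-1\le k<N^{j+1}-1$ must contain a switch. The first $T$ steps thus contain at least $\lfloor\log_N(T+1)\rfloor$ switches.

In particular, both endpoints are limit points. The point $1$ is infeasible because $G(1)=1$. At $-1$ the constraint is inactive, so the KKT conditions would require $100\in\mathcal N_\Theta(-1)=(-\infty,0]$. This proves (b).

At each switch, $|\Delta\theta_k|=2$ and $|\Delta\lambda_k|\le3$. By (3), $|\mathcal G_\theta^{k+1}|\ge60-9=51$. Together with the count of switches, this proves (c). $\square$
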